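# Optimal Sample Complexity for Generalized Metrics in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Metrics such as the $F_\beta$-measure and the Jaccard index are used mainly when one class is rare, and this is where their known finite-sample guarantees are weakest. We give a learning algorithm for all normalized linear-fractional metrics that competes with any hypothesis set of VC dimension $d$. It needs no assumption on the distribution and incurs no minimizability gap. For the $F_\beta$-measure and the Jaccard index, with positive class probability $p$ and best-in-class score $U$, it reaches accuracy $\epsilon$ with confidence $1-\delta$ from

$$O\left(\frac{U(1-U)+\epsilon}{p\,\epsilon^2}\Big(d\log\frac eU+\log\frac1\delta\Big)\right)$$

examples. When $p$ and $\epsilon$ are at most a constant multiple of $U$, we prove a lower bound for linear classifiers that matches this in all five parameters, including the logarithm. The optimal algorithm is improper and is not computationally efficient. We therefore also give a proper, surrogate-based version, which strengthens the guarantee of the METRO algorithm of Mao, Mohri and Zhong and reduces its total training-set size by a logarithmic factor.

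## 1. Introduction

When positive examples are scarce or the two kinds of error have unequal costs, classifiers are usually evaluated by the $F_\beta$-measure, the Jaccard index, the AM measure or a weighted accuracy. Each is a ratio of two linear functions of the confusion matrix (Koyejo et al., 2014). Such a *generalized metric* $\mathcal L$ is not an expected loss, so standard learning bounds do not directly apply to it.

Much of the literature compares a learner with the Bayes classifier. Mao, Mohri and Zhong (2025) compare it with the best member of a hypothesis set $\mathcal H$. Their main result (Theorem 5.5) states that the METRO algorithm, after $O(\log(1/\epsilon_m))$ surrogate minimizations on $m$ examples, returns with high probability a hypothesis $\hat h$ with

$$\mathcal L(\hat h)\le \inf_{h\in\mathcal H}\mathcal L(h)+\frac{4\epsilon_m}{\underline\ell_\beta},\qquad \epsilon_m=O\Big(\Gamma\Big(\mathcal M+\mathfrak R_m+\sqrt{\tfrac{\log(m/\delta)}m}\Big)\Big).\tag{1}$$

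Here $\underline\ell_\beta$ is the smallest denominator of the metric over $\mathcal H$. The quantities $\Gamma$, $\mathcal M$ and $\mathfrak R_m$ are the consistency function, minimizability gap and Rademacher complexity of the surrogate.

This guarantee has two limitations. First, $\mathcal M$ does not decrease with $m$, so (1) does not imply convergence to the best-in-class value. Second, for the $F_\beta$-measure and the Jaccard index, $\underline\ell_\beta$ is typically of order $p=P(y=+1)$. Even if $\mathcal M=0$ and $\Gamma$ is linear, (1) then certifies accuracy $\epsilon$ only when $m\gtrsim(p\epsilon)^{-2}$.

**Contributions.**

1. For every normalized metric and every VC class, we prove a sample complexity bound that has no gap term and depends only on the hypothesis we compare with (Theorem 5.3). For the $F_\beta$-measure and the Jaccard index it scales as $1/p$ rather than $1/p^2$. It scales as $1/\epsilon$ when the best score is within $\epsilon$ of one, and it has no logarithmic factor in $1/p$ or $1/\epsilon$.
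2. We show that the bound is optimal for these two metrics (Theorem 6.1 and Corollary 6.2). In particular, its remaining logarithm is necessary.
3. For all generalized metrics, using the same surrogates as METRO, we replace $\underline\ell_\beta$ in (1) by the denominator of the comparator. We also reduce the total size of all training sets from $O(m\log(1/\epsilon))$ to $O(m)$ (Theorem 5.2).

**Related work.** We describe the closest results here and the others in Appendix A. For the zero-one loss, Mathiasen, Qian and Zhivotovskiy (2026) determined the optimal sample complexity at every value of the best-in-class error. Theorem 5.3 contains that sample complexity as a special case, with a different proof, although their learner needs neither $\epsilon$ nor $\delta$ as input and ours does.

The usual cost-sensitive reduction does not give our bound from theirs. Even when the optimal costs are known, it yields $1-U$ in place of $U(1-U)$, losing a factor $1/(U\log(e/U))$ for small $U$. Relative deviation bounds (Li et al., 2001) capture the right variance but introduce a factor $\log(1/p)$. To our knowledge, matching best-in-class bounds for the $F_\beta$-measure and the Jaccard index were not known outside the realizable case.

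**Structure of the paper.** Section 2 states the known results we use, and Section 3 defines the problem. Section 4 gives a new guarantee for cost-sensitive learning, from which Section 5 derives our algorithms. Section 6 gives the lower bounds. The longer proofs are in the appendices.

## 2. Preliminaries

**Binary classification.** Examples are drawn i.i.d. from a distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{-1,+1\}$. Except inside a surrogate loss, we identify a real-valued hypothesis with its sign, with $\operatorname{sign}(0)=+1$. For $\ell\colon\mathcal Y^2\to\mathbb R$, we write $\mathcal E_\ell(h)=\mathbb E[\ell(h(x),y)]$ and $\mathcal E^*_\ell(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E_\ell(h)$. A hat on a measure or an expectation denotes its empirical version. A learner is *proper* if its output lies in $\mathcal H$.

We make the usual measurability assumptions. Logarithms are natural unless a base is shown, $d\ge1$, and $C$ denotes an absolute constant that may change between occurrences.

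**Learning guarantees.** The first fact follows from Theorem 1.1 of Asilis, Høgsgaard and Velegkas (2025). We need it only with an unspecified constant in front of the best-in-class error.

**Fact 2.1.** *Let $\mathcal H$ have VC dimension at most $d$. For every $n$ and $\delta\in(0,1)$, there is a learner that, given $n$ examples from any $P$, returns with probability at least $1-\delta$ a classifier $f$ with*

$$P(f(x)\ne y)\le C\Big(\inf_{h\in\mathcal H}P(h(x)\ne y)+\frac{d+\log(1/\delta)}n\Big).$$

**Fact 2.2** (Li et al., 2001; see Har-Peled and Sharir, 2011, for this form). *Let $\mathcal F$ be a family of sets of VC dimension at most $d$, and let $s,\eta,\delta\in(0,\frac12]$. If $n\ge C(d\log\frac1s+\log\frac1\delta)/(\eta^2s)$, then with probability at least $1-\delta$ the empirical measure of $n$ examples satisfies $|\hat P(F)-P(F)|\le\eta\max\{P(F),s\}$ for all $F\in\mathcal F$.*

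We also use Chernoff's bounds in the following form. For a fixed event $F$ and $\xi>0$, each of the inequalities

$$\hat P(F)\le2P(F)+\xi/n,\qquad P(F)\le2\hat P(F)+2\xi/n\tag{2}$$

holds with probability at least $1-e^{-\xi}$.

**Consistency guarantees.** The minimizability gap of a loss $\mathsf L$ is $\mathcal M_{\mathsf L}=\mathcal E^*_{\mathsf L}(\mathcal H)-\mathbb E_x[\inf_{h\in\mathcal H}\mathbb E[\mathsf L(h,x,y)\mid x]]\ge0$. Let $\Gamma$ be concave and non-decreasing with $\Gamma(0)=0$. A surrogate $\mathsf L$ has a *$\Gamma$-$\mathcal H$-consistency bound* for $\ell$ (Awasthi et al., 2022) if, for all $P$ and $h\in\mathcal H$,

$$\mathcal E_\ell(h)-\mathcal E_\ell^*(\mathcal H)+\mathcal M_\ell\le\Gamma\big(\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}\big).$$

**Fact 2.3** (Mao et al., 2025, Theorem 5.3). *Suppose that $\mathsf L$ has such a bound and takes values in $[0,B]$, and let $\mathfrak R_n$ be the Rademacher complexity of its loss class. With probability at least $1-\delta$, an empirical minimizer $\hat h\in\mathcal H$ of $\mathsf L$ on $n$ examples satisfies*

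$$\mathcal E_\ell(\hat h)-\mathcal E_\ell^*(\mathcal H)\le\Gamma\Big(\mathcal M_{\mathsf L}+4\mathfrak R_n+2B\sqrt{\tfrac{\log(2/\delta)}{2n}}\Big).$$

## 3. Problem Formulation

### 3.1 Generalized Metrics

A generalized metric is specified by two functions $\ell_\alpha,\ell_\beta\colon\mathcal Y^2\to\mathbb R$:

$$\mathcal L(h)=\frac{\mathcal E_{\ell_\alpha}(h)}{D(h)},\qquad D(h)=\mathcal E_{\ell_\beta}(h).$$

Smaller values are better. This is the family studied by Mao et al. (2025), and $\underline\ell_\beta=\inf_{h\in\mathcal H}D(h)$.

**Definition 3.1.** A metric is *normalized* if $0\le\ell_\alpha\le\ell_\beta\le1$. In that case we set $\mathcal L(h)=1$ when $D(h)=0$, we write $u=\ell_\beta-\ell_\alpha$, and we define the *generalized recall*

$$r(h)=\frac{\mathcal E_u(h)}{\mathbb E[\max_{y'}u(y',y)]}.$$

Normalization is a mild requirement. Suppose that $\ell_\beta\ge0$ and that the metric lies in $[\lambda_{\min},\lambda_{\max}]$ for every confusion matrix with a positive denominator. By continuity, $\lambda_{\min}\ell_\beta\le\ell_\alpha\le\lambda_{\max}\ell_\beta$, so the metric is normalized after an affine rescaling. Weighted accuracy corresponds to $\ell_\alpha=\ell_\beta1_{y'\ne y}$. So does the AM measure for known $p\le\frac12$, with $\ell_\beta=1_{y=+1}+\frac p{1-p}1_{y=-1}$.

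Our main example is the score

$$\mathcal U(h)=\frac{\mathrm{TP}}{\mathrm{TP}+a\,\mathrm{FN}+b\,\mathrm{FP}},\qquad a,b\in[0,1],\tag{3}$$

where TP, FN and FP are the probabilities of a true positive, a false negative and a false positive. It is the Jaccard index for $a=b=1$, the $F_\beta$-measure for $b=1-a=1/(1+\beta^2)$, and precision for $(a,b)=(0,1)$. The metric $\mathcal L=1-\mathcal U$ is normalized, and $r(h)=\mathrm{TP}/p$ is the ordinary recall.

### 3.2 Equivalent Problem

Following Dinkelbach (1967), Parambath et al. (2014) and Mao et al. (2025), let $\ell^\lambda=\ell_\alpha-\lambda\ell_\beta$. Then

$$\mathcal E_{\ell^\lambda}(h)=(\mathcal L(h)-\lambda)\,D(h).\tag{4}$$

Thus, for a normalized metric, a classifier with negative expected $\ell^\lambda$-loss has $\mathcal L<\lambda$. Finding one is a cost-sensitive problem with costs of both signs. Shifting the costs to make them non-negative can greatly increase their expected magnitude, so we work with the signed costs directly.

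## 4. General Cost-Sensitive Learning

### 4.1 Selecting a Set

We begin with the problem of deciding where to flip a given classifier. Let $(x,z)$ be a random pair with $z\in\{-1,0,+1\}$. For $A\subseteq\mathcal X$, define

$$\mu_\pm(A)=P(x\in A,\ z=\pm1),\qquad\mu=\mu_++\mu_-,\qquad\nu=\mu_+-\mu_-.$$

We call $\mu(A)$ the *mass* of $A$ and $\nu(A)$ its *gain*.

**Theorem 4.1.** *Let $\mathcal A$ be a family of sets of VC dimension at most $d$, let $v\in(0,1]$, and let $d\le\kappa\le nv$. There is an algorithm using $4n$ examples with the following property. If $A^*\in\mathcal A$ has $\mu(A^*)\le v$, and $\mu_+(\mathcal X)\le e^{\kappa/d}v$, then with probability at least $1-Ce^{-\kappa}$ the output $\hat A$ satisfies*

$$\nu(\hat A)\ge\nu(A^*)-C\sqrt{v\kappa/n},\qquad\mu(\hat A)\le Cv.$$

The proof is in Appendix B. There is no condition on $\mu_-(\mathcal X)$. Uniform convergence would require $\kappa\gtrsim d\log(\mu(\mathcal X)/v)$, which is the source of the factor $\log(1/p)$ mentioned above.

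To avoid that factor, we learn sets $G_0,G_1,\dots$ such that $G_j$ has mass $O(2^je^{\kappa/d}v)$ and misses only $O(2^{-j}v)$ of the positive mass of $A^*$. We then maximize the empirical gain separately on the new part of each $G_j$. On the $j$th part, the logarithmic factor grows linearly in $j$ while the variance decays geometrically, so the errors are summable.

### 4.2 Theoretical Guarantees

For $\ell\colon\mathcal Y^2\to[-1,1]$, let $W(\ell)=\mathbb E[\max_{y'}\max\{0,-\ell(y',y)\}]$.

**Theorem 4.2.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $\mathcal H$ have VC dimension at most $d$, let $\ell\colon\mathcal Y^2\to[-1,1]$, let $v\in(0,1]$, and let $d\le\kappa\le nv$. There is an algorithm using $5n$ examples such that, if $h\in\mathcal H$ has $\mathcal E_{|\ell|}(h)\le v$ and $W(\ell)\le e^{\kappa/d}v$, then with probability at least $1-C_0e^{-\kappa}$ its output $g$ satisfies*

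$$\mathcal E_\ell(g)\le\mathcal E_\ell(h)+C_0\sqrt{v\kappa/n},\qquad\mathcal E_{|\ell|}(g)\le C_0v.$$

The proof is in Appendix C. The second inequality bounds the variance of the loss of $g$, which will let us validate $g$ at the same rate.

## 5. Algorithms for Generalized Metrics

Assume that $\mathcal L(h)\in[\lambda_{\min},\lambda_{\max}]$ for all $h\in\mathcal H$, and let $0<\epsilon<\Delta=\lambda_{\max}-\lambda_{\min}$. Both of our algorithms use the following search over $\lambda$. It calls a procedure TEST, which either returns a classifier or fails. Early rounds need only coarse answers and so receive few examples.

> **Algorithm 1.** Input: $\epsilon$, $\delta$, $n$.
>
> 1. Set $T=\lceil\log_{3/2}(\Delta/\epsilon)\rceil$ and $\underline\lambda=\lambda_{\min}$. Let $g$ be any member of $\mathcal H$.
> 2. For $t=T-1,\dots,0$:
>    - Set $\omega_t=\frac\Delta3(\frac23)^{T-1-t}$, $n_t=\lceil(\frac34)^tn\rceil$, $\delta_t=2^{-t}\delta$ and $\lambda=\underline\lambda+2\omega_t$.
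>    - Run TEST$(\lambda,\omega_t,n_t,\delta_t)$ on fresh examples.
>    - If it returns a classifier, replace $g$ by that classifier. Otherwise, increase $\underline\lambda$ by $\omega_t$.
> 3. Return $g$.

These choices give

$$2\omega_0\le\epsilon,\qquad\omega_t\ge(3/2)^t\epsilon/3,\qquad\textstyle\sum_tn_t\le4n+T.\tag{5}$$

**Lemma 5.1.** *Fix $h\in\mathcal H$. Suppose that for every $t$ and every $\lambda\in[\lambda_{\min}+2\omega_t,\lambda_{\max}-\omega_t]$, with probability at least $1-c\delta_t$, both of the following hold:*

- *(soundness) any classifier returned by TEST has $\mathcal L\le\lambda$;*
- *(completeness) if $\lambda-2\omega_t\le\mathcal L(h)\le\lambda-\omega_t$, then TEST returns a classifier.*

*Then, with probability at least $1-2c\delta$, the output satisfies $\mathcal L(g)\le\mathcal L(h)+\epsilon$.*

*Proof.* The intervals $[\underline\lambda,\underline\lambda+3\omega_t]$ are nested, so each queried $\lambda$ lies in the stated range. Each round uses fresh examples, so both properties hold in all rounds with probability at least $1-2c\delta$.

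On this event, we claim that $\underline\lambda\le\mathcal L(h)$ and $\mathcal L(g)\le\underline\lambda+3\omega_t$ at the start of round $t$. This is true initially. If TEST returns a classifier, soundness gives $\mathcal L(g)\le\underline\lambda+2\omega_t$. If it fails, completeness gives $\mathcal L(h)>\underline\lambda+\omega_t$. In both cases, after the update, $\underline\lambda\le\mathcal L(h)$ and $\mathcal L(g)\le\underline\lambda+2\omega_t$. Since $2\omega_t=3\omega_{t-1}$, the claim follows. After the last round, $\mathcal L(g)\le\mathcal L(h)+2\omega_0\le\mathcal L(h)+\epsilon$. ∎

**A surrogate-based algorithm.** Consider any generalized metric with $D>0$ on $\mathcal H$. For each $\lambda$, let $\mathsf L^\lambda$ be a surrogate with a $\Gamma$-$\mathcal H$-consistency bound for $\ell^\lambda$, such as those in Theorem 4.1 of Mao et al. (2025). Let $\mathcal M_\lambda$, $\mathfrak R_n^\lambda$ and $B_\lambda$ be the corresponding quantities of Fact 2.3, and let $R_\lambda=\max\ell^\lambda-\min\ell^\lambda$. Define

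$$\varepsilon(n,\delta)=\sup_{\lambda\in[\lambda_{\min},\lambda_{\max}]}\left\{\Gamma\Big(\mathcal M_\lambda+4\mathfrak R^\lambda_n+2B_\lambda\sqrt{\tfrac{\log(2/\delta)}{2n}}\Big)+2R_\lambda\sqrt{\tfrac{\log(2/\delta)}{2n}}\right\}.$$

In round $t$, TEST minimizes $\mathsf L^\lambda$ on $n_t$ examples. It returns the minimizer if its average $\ell^\lambda$-loss on $n_t$ further examples is at most $-R_\lambda\sqrt{\log(2/\delta_t)/(2n_t)}$.

**Theorem 5.2.** *Let $\delta\le\frac12$. With this TEST, Algorithm 1 is proper, and it uses at most $4n+T$ training examples in total and as many validation examples. For every $h\in\mathcal H$ such that*

$$\epsilon\ge\frac{3\,\varepsilon(n,\delta)}{D(h)},$$

*its output satisfies $\mathcal L(g)\le\mathcal L(h)+\epsilon$ with probability at least $1-4\delta$.*

The proof is in Appendix D.

**A statistically optimal algorithm.** Building TEST from Theorem 4.2 instead gives our main result.

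**Theorem 5.3.** *Let $\mathcal L$ be a normalized metric and let $\mathcal H$ have VC dimension at most $d$. There is an algorithm that takes $\epsilon,\delta\in(0,\frac12]$ and $m$ examples, and has the following property. For every distribution and every $h\in\mathcal H$ with $\mathcal L(h)<1$, if*

$$m\ge C\,\frac{\mathcal L(h)(1-\mathcal L(h))+\epsilon}{D(h)\,\epsilon^2}\Big(d\log\frac e{r(h)}+\log\frac1\delta\Big),\tag{6}$$

*then the output $g$ satisfies $\mathcal L(g)\le\mathcal L(h)+\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix E. The constant $C$ does not depend on the metric, and the algorithm is not given $\mathcal L(h)$, $D(h)$ or $r(h)$. The case $\mathcal L(h)=1$ is trivial.

**Comparison with prior work.** Taking $\epsilon=3\varepsilon(n,\delta)/\underline\ell_\beta$ in Theorem 5.2 recovers a guarantee of the form (1), without the $\log m$ term. The theorem also permits a smaller $\epsilon$ whenever a good hypothesis has a denominator larger than $\underline\ell_\beta$. It remains informative when $\underline\ell_\beta=0$, as is typical for precision.

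Theorem 5.3 further removes $\mathcal M$ and $\Gamma$, replaces $\underline\ell_\beta^{-2}$ by $D(h)^{-1}$, and adds the variance factor $\mathcal L(h)(1-\mathcal L(h))$. For the zero-one loss with $\mathcal L(h)\le\frac12$, we have $D=1$ and $r\ge\frac12$. Then (6) becomes the optimal $O\big((\mathcal L(h)+\epsilon)(d+\log\frac1\delta)/\epsilon^2\big)$ of Mathiasen et al. (2026). Proper learners cannot attain this in general (Hanneke et al., 2024), so the improperness in Theorem 5.3 is unavoidable.

## 6. Lower Bounds

Fix $a,b\in(0,1]$ in (3), and consider the distributions with $P(y=+1)=p$ and $\max_{h\in\mathcal H}\mathcal U(h)=U$. Let $m^*$ be the least sample size at which some algorithm achieves $\mathcal U(g)\ge U-\epsilon$ with probability at least $1-\delta$ on all of them. The algorithm may be randomized and improper, and it may know $p$ and $U$.

We say that $\mathcal H$ contains a *$(q,k)$-grid* if there are distinct points $x_+,x_-,x_0$ and $x_{ij}$, for $i\in[q]$ and $j\in[k]$, with the following property. For each $\tau\in[k]^q$, some $h_\tau\in\mathcal H$ is positive on $x_+,x_{1\tau_1},\dots,x_{q\tau_q}$ and negative on the rest of these points.

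**Theorem 6.1.** *There is $c>0$, depending only on $a$ and $b$, such that the following holds. Let $0<U\le1$, $0<p\le cU$, $0<\epsilon\le cU$ and $0<\delta\le\frac1{16}$. If $\mathcal H$ contains a $(q,k)$-grid with $q\ge1$ and $2\le k\le2/U$, then*

$$m^*\ge c\,\frac{U(1-U)+\epsilon}{p\,\epsilon^2}\Big(q\log k+\log\frac1\delta\Big).$$

The proof is in Appendix F. Restrictions of this kind on $p$ and $\epsilon$ are needed: the constant positive classifier scores at least $p$, and every classifier succeeds if $\epsilon\ge U$.

**Corollary 6.2.** *Let $\mathcal H$ be the set of halfspaces in $\mathbb R^{d-1}$, with $d\ge5$. For $U,p,\epsilon,\delta$ as in Theorem 6.1,*

$$m^*=\Theta_{a,b}\left(\frac{U(1-U)+\epsilon}{p\,\epsilon^2}\Big(d\log\frac eU+\log\frac1\delta\Big)\right).$$

*For any other class of VC dimension $d\ge5$, the same upper bound holds, and the lower bound holds with $d$ in place of $d\log(e/U)$.*

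*Proof.* An optimal $h$ has $D(h)\ge ap$ and $r(h)=UD(h)/p\ge aU$, so Theorem 5.3 gives the upper bound.

Let $q=\lfloor(d-3)/2\rfloor\ge d/6$. A shattered set of $2q+3$ points forms a $(q,2)$-grid, which gives the lower bound for a general class.

For halfspaces, place the points on the curve $t\mapsto(t,t^2,\dots,t^{d-1})$. Any $q+1$ of them, with parameters $t_0,\dots,t_q$, are cut out by the inequality $-\prod_i(t-t_i)^2\ge0$. This inequality defines a halfspace because its degree is at most $d-1$. Hence there is a $(q,k)$-grid for every $k$. Take $k=\lfloor2/U\rfloor$, for which $3\log k\ge\log(e/U)$. ∎

## 7. Conclusion

We determined the agnostic sample complexity of the $F_\beta$-measure and the Jaccard index up to constants, through an upper bound that holds for all normalized metrics. We also strengthened the known guarantee for surrogate-based optimization. The optimal algorithm enumerates labelings of a sample, and we have not optimized its constants. It remains open whether the same rate is attainable with few calls to an empirical risk minimizer, and whether (6) is tight for every normalized metric.

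## Appendix A. Related Work

**Generalized metrics.** Koyejo et al. (2014) and Kotłowski and Dembczyński (2015) analyze threshold rules, and Bao and Sugiyama (2020) construct calibrated surrogate utilities. Chzhen (2019) obtains minimax rates for the F-score under smoothness and margin assumptions, with $p$ bounded below by a constant. Della Vecchia (2026) gives plug-in guarantees for linear-fractional metrics. These works all compare with the Bayes classifier.

Bisection over cost-sensitive problems appears in Narasimhan et al. (2015, 2022) as well as in METRO, and Mohri and Zhong (2026) extend the METRO approach to multi-label learning. The role of $p$ has been studied for the balanced risk by Aghbalou et al. (2024). For precision and recall, it has been studied by Juba and Le (2019) without noise and by Diochnos et al. (2026) with random label noise.

**Techniques.** Our proofs borrow several ideas.

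- Rejection sampling for costs is due to Zadrozny et al. (2003).
- Running a learner on every labeling of a sample is used by Hopkins et al. (2022).
- Lemma B.3 combines a Winnow-type update with an online-to-batch conversion (Littlestone, 1988, 1989).
- Controlling the variance separately on different regions appears in Hanneke et al. (2024, 2026).
- Growing sample sizes are standard in stochastic root finding (Chen and Schmeiser, 2001).
- The validation rule in Appendix E is a betting test (Waudby-Smith and Ramdas, 2024).
- The lower bound adapts the sparse families of Massart and Nédélec (2006) and the unseen-point argument of Ehrenfeucht et al. (1989).

The main new ingredient is the construction of the sets $G_j$, whose cost depends on the positive mass alone.

## Appendix B. Proof of Theorem 4.1

We use three lemmas.

**Lemma B.1.** *Let $\mathcal H$ have VC dimension at most $d\le\kappa$. From $n$ i.i.d. triples $(x,y,w)$ with $w\in[0,1]$, one can learn a classifier $f$ such that, with probability at least $1-e^{-\kappa}$,*

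$$\mathbb E[w1_{f(x)\ne y}]\le C\Big(\inf_{h\in\mathcal H}\mathbb E[w1_{h(x)\ne y}]+\kappa/n\Big).$$

*Proof.* Add to $\mathcal X$ a point $\bot$ on which all hypotheses equal $-1$. This does not change the VC dimension. Keep each example with probability $w$, and otherwise replace it by $(\bot,-1)$. Under the new distribution, the error of any classifier is at least its weighted error, with equality on $\mathcal H$. Apply Fact 2.1. ∎

**Lemma B.2.** *Let $\mathcal F$ be a family of subsets of a set $B$, of VC dimension at most $d$. Let $s,\eta,\delta\in(0,\frac12]$ and $\Lambda\ge2$, with $P(B)\le\Lambda s$. Then the conclusion of Fact 2.2 holds whenever $n\ge C(d\log\Lambda+\log\frac1\delta)/(\eta^2s)$.*

*Proof.* If $\Lambda s\ge1$, this follows from Fact 2.2. Otherwise, adjoin an independent uniform coordinate to the space and enlarge $B$ so that $P(B)=\Lambda s$.

By the multiplicative Chernoff bound, with probability at least $1-\delta/2$ the number $n_B$ of examples in $B$ satisfies $|n_B/n-\Lambda s|\le\eta\Lambda s/3$. Condition on such an $n_B$, and apply Fact 2.2 to $P(\cdot\mid B)$ with parameters $(1/\Lambda,\eta/3,\delta/2)$. For all $F\in\mathcal F$, this gives

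$$|\hat P(F)-P(F)|\le\frac{n_B}n\cdot\frac\eta3\max\Big\{P(F\mid B),\frac1\Lambda\Big\}+\frac\eta3P(F)\le\eta\max\{P(F),s\}.\qquad∎$$

**Lemma B.3.** *Let $\mathcal F$ be a nonempty family of at most $N$ sets, each of mass at most $M$, and let $\gamma\in(0,1]$. From $n$ examples $(x_t,z_t)$ one can construct a set $G$ with $\mu(G)\le2M/\gamma$ such that, for each fixed $F^*\in\mathcal F$, with probability at least $1-\delta$,*

$$\mu_+(F^*\setminus G)\le4\gamma\mu_+(\mathcal X)+\frac{4\log(N/\delta)}n.$$

*Proof.* Let $Q_1$ be the uniform distribution on $\mathcal F$. At step $t$, set

$$E_t=\{x:Q_t(\{F:x\in F\})\ge\gamma\}.$$

If $z_t=+1$ and $x_t\notin E_t$, obtain $Q_{t+1}$ by doubling the weight of every set containing $x_t$ and renormalizing. The normalizing factor is then at most $1+\gamma$. Otherwise, let $Q_{t+1}=Q_t$. Finally, let $G$ consist of the points lying in at least half of $E_1,\dots,E_n$.

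Markov's inequality gives $\mu(E_t)\le M/\gamma$ for each $t$, and hence $\mu(G)\le2M/\gamma$.

Let $e_t=\mu_+(F^*\setminus E_t)$ and $Y_t=Q_t(F^*)/Q_{t+1}(F^*)$. We have $Y_t=1$ if $z_t\ne+1$, and $Y_t\le1+\gamma$ always. If $z_t=+1$ and $x_t\in F^*\setminus E_t$, then $Y_t\le(1+\gamma)/2\le1+\gamma-\frac12$. Therefore

$$\mathbb E[Y_t\mid\text{past}]\le1+\gamma\mu_+(\mathcal X)-e_t/2\le\exp\big(\gamma\mu_+(\mathcal X)-e_t/2\big).$$

Since $e_t$ is determined by the past and $\prod_tY_t\ge Q_1(F^*)\ge1/N$, it follows that

$$\mathbb E\exp\Big(\tfrac12\sum_te_t-n\gamma\mu_+(\mathcal X)\Big)\le N.$$

Thus $\sum_te_t\le2n\gamma\mu_+(\mathcal X)+2\log(N/\delta)$ with probability at least $1-\delta$. A point outside $G$ lies outside more than half of the sets $E_t$, so $\mu_+(F^*\setminus G)\le\frac2n\sum_te_t$. ∎

**Proof of Theorem 4.1.** Write

$$K=nv/\kappa\ge1,\qquad\rho=e^{\kappa/d}.$$

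The target error is of order $\sqrt{v\kappa/n}=v/\sqrt K$. Let $K_0\ge3$ be an absolute constant, to be fixed in Step 4. If $K<K_0$, return $\emptyset$, which loses at most $v\le\sqrt{K_0}\,v/\sqrt K$.

Assume now that $K\ge K_0$. The constants in Steps 1–4 do not depend on $K_0$. Each of these steps uses $n$ fresh examples and is analyzed conditionally on the success of the earlier ones.

*Step 1: a short list of candidates.* Let $X_+$ be the set of inputs of the examples with $z=+1$. Give each example the weight $w=1_{z=+1}+K^{-1}1_{z=-1}$. For each trace $S\in\{A\cap X_+:A\in\mathcal A\}$, label an example $+1$ if $z=+1$ and $x\in S$, and $-1$ otherwise. Run the learner of Lemma B.1 for the class $\mathcal A$ on each of these labelings, with the same internal randomness. Let $F_S$ be the set on which its output is positive.

Consider $S^*=A^*\cap X_+$, and write $F^*=F_{S^*}$. For this trace, the label is $+1$ exactly when $z=+1$ and $x\in A^*$, so the labeled sample is i.i.d. Under its distribution, the weighted error of a set $F$ is $\mu_+(F\triangle A^*)+\mu_-(F)/K$. For $F=A^*$ this is at most $v/K=\kappa/n$. By Lemma B.1, with probability at least $1-e^{-\kappa}$,

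$$\mu_+(A^*\setminus F^*)\le C_1v/K,\qquad\mu(F^*)\le C_1v,\tag{7}$$

for an absolute constant $C_1$.

By (2), with probability at least $1-e^{-\kappa}$, we have $|X_+|\le2n\rho v+\kappa\le3\rho K\kappa$. By Sauer's lemma, the number $N$ of traces then satisfies

$$\log N\le d\log\frac{3e\rho K\kappa}d\le C\kappa\log K.\tag{8}$$

Here we used $d\log\rho=\kappa$, $d\log(\kappa/d)\le\kappa$ and $d\le\kappa$.

*Step 2: discarding heavy candidates.* Keep only the candidates with $\hat\mu(F)\le(2C_1+1)v$. If none remains, return $\emptyset$. By (2) and (7), $F^*$ is kept with probability at least $1-e^{-\kappa}$. Apply (2) with $\xi=\kappa+\log N$, and take a union bound. With probability at least $1-e^{-\kappa}$, every kept candidate has

$$\mu(F)\le Cv+Cv\,\frac{\log K}K\le Cv.$$

*Step 3: the sets $G_j$.* Let $J=\lceil\frac12\log_2K\rceil$, so that $\sqrt K\le2^J\le2\sqrt K$, and let $v_j=2^{-j}v$. For $j=0,\dots,J$, apply Lemma B.3 to the kept candidates with $\gamma=2^{-j}/\rho$ and $\delta=2^{-j}e^{-\kappa}$. Call the resulting set $G_j$.

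We have $\gamma\mu_+(\mathcal X)\le v_j$. By (8), we also have $\log(N/\delta)/n\le Cv\log K/K\le Cv/\sqrt K\le2Cv_j$. Combining these with (7), with probability at least $1-2e^{-\kappa}$ we obtain, for all $j\le J$,

$$\mu(G_j)\le C2^j\rho v,\qquad\mu_+(A^*\setminus G_j)\le Cv_j.\tag{9}$$

*Step 4: learning on each part.* Let $B_j=G_j\setminus\bigcup_{i<j}G_i$ and $\mathcal A_j=\{A\cap B_j:A\in\mathcal A\}\cup\{\emptyset\}$. Define $A_j^*=A^*\cap B_j$ if this set has non-negative gain, and $A_j^*=\emptyset$ otherwise.

A set of non-negative gain has $\mu\le2\mu_+$. For $j\ge1$, we have $A_j^*\subseteq A^*\setminus G_{j-1}$, and for $j=0$ we have $\mu(A_0^*)\le v$. Hence (9) gives an absolute constant $C_2\ge1$ with

$$\mu(A_j^*)\le C_2v_j\quad\text{for all }j\le J.$$

The algorithm chooses $\hat A_j$ to maximize $\hat\nu$ over $\{A\in\mathcal A_j:\hat\mu(A)\le2C_2v_j\}$, and it returns $\hat A=\bigcup_j\hat A_j$.

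For each $z\in\{-1,+1\}$, apply Lemma B.2 to the sets $(A\cap B_j)\times\{z\}$, $A\in\mathcal A$. Take $s=v_j/2$, $\delta=2^{-j}e^{-\kappa}$ and $\Lambda=C4^j\rho$, which (9) permits. Since $d\log\Lambda+\log(1/\delta)\le C(j+1)\kappa$, we may take

$$\eta_j=C\sqrt{(j+1)2^j/K}.$$

As $2^J\le2\sqrt K$, we can fix $K_0$ so that $\eta_j\le\frac12$ for all $j\le J$ whenever $K\ge K_0$. Adding the bounds for the two values of $z$, with probability at least $1-4e^{-\kappa}$ we have, for all $j\le J$ and $A\in\mathcal A_j$,

$$\max\{|\hat\mu(A)-\mu(A)|,\ |\hat\nu(A)-\nu(A)|\}\le\eta_j(\mu(A)+v_j).$$

It follows that $A_j^*$ is feasible, since $\hat\mu(A_j^*)\le\frac32C_2v_j+\frac12v_j\le2C_2v_j$. It also follows that every feasible $A$ has $\mu(A)\le2\hat\mu(A)+v_j\le5C_2v_j$. Therefore

$$\nu(\hat A_j)\ge\nu(A_j^*)-12C_2\eta_jv_j,\qquad\mu(\hat A_j)\le5C_2v_j.$$

*Step 5: summing.* The sets $B_j$ are disjoint, so $\mu(\hat A)\le10C_2v$. Their union contains $G_J$, so $\nu(A^*)\le\sum_j\nu(A_j^*)+\mu_+(A^*\setminus G_J)$. By (9),

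$$\nu(A^*)-\nu(\hat A)\le Cv_J+12C_2\sum_{j=0}^J\eta_jv_j\le\frac{Cv}{\sqrt K}\Big(1+\sum_{j\ge0}\sqrt{(j+1)2^{-j}}\Big)\le\frac{Cv}{\sqrt K}.$$

The failure probabilities add up to at most $10e^{-\kappa}$. ∎

## Appendix C. Proof of Theorem 4.2

We first learn a rough approximation $f$ of $h$, and then use Theorem 4.1 to correct it.

Let $w(y)=\frac12|\ell(+1,y)-\ell(-1,y)|\in[0,1]$, and let $y^\circ$ be a prediction minimizing $|\ell(\cdot,y)|$. For $y'\ne y^\circ$ we have $w(y)\le|\ell(y',y)|$, so $\mathbb E[w1_{h(x)\ne y^\circ}]\le v$. Apply Lemma B.1 to $n$ triples $(x,y^\circ,w(y))$. By the triangle inequality and $\kappa/n\le v$, with probability at least $1-e^{-\kappa}$ the resulting classifier $f$ satisfies

$$\mathbb E[w1_{f(x)\ne h(x)}]\le Cv.\tag{10}$$

Condition on such an $f$. Given an example $(x,y)$, let $z=\operatorname{sign}\big(\ell(f(x),y)-\ell(-f(x),y)\big)$ with probability $w(y)$, and let $z=0$ otherwise. Write $f_A$ for the classifier obtained by flipping $f$ on $A$. Then $\mu(A)=\mathbb E[w1_{x\in A}]$, and

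$$\mathcal E_\ell(f_A)=\mathcal E_\ell(f)-2\nu(A),\qquad|\mathcal E_{|\ell|}(f_A)-\mathcal E_{|\ell|}(f)|\le2\mu(A).\tag{11}$$

The family $\mathcal A=\{\{x:h'(x)\ne f(x)\}:h'\in\mathcal H\}$ has VC dimension at most $d$. Its member $A^*=\{x:h(x)\ne f(x)\}$ satisfies $f_{A^*}=h$, and $\mu(A^*)\le Cv$ by (10). By (11), $\mathcal E_{|\ell|}(f)\le Cv$. Consequently,

$$\mu_+(\mathcal X)=\tfrac12\mathbb E\big[\max\{0,\ell(f(x),y)-\ell(-f(x),y)\}\big]\le\tfrac12\big(\mathcal E_{|\ell|}(f)+W(\ell)\big)\le Ce^{\kappa/d}v.$$

Since $\mu(\mathcal X)\le1$, the assumptions of Theorem 4.1 hold with $\min\{1,Cv\}$ in place of $v$, for a large enough $C$. Run its algorithm on the remaining $4n$ examples and return $g=f_{\hat A}$. By (11),

$$\mathcal E_\ell(g)-\mathcal E_\ell(h)=2\big(\nu(A^*)-\nu(\hat A)\big)\le C\sqrt{v\kappa/n},$$

and $\mathcal E_{|\ell|}(g)\le\mathcal E_{|\ell|}(f)+2\mu(\hat A)\le Cv$. ∎

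## Appendix D. Proof of Theorem 5.2

We first show that

$$\varepsilon(n_t,\delta_t)\le(3/2)^t\,\varepsilon(n,\delta).\tag{12}$$

We have $1\le n/n_t\le(3/2)^t$. By Jensen's inequality, $n\mathfrak R_n^\lambda$ is non-decreasing in $n$, so $\mathfrak R^\lambda_{n_t}\le(3/2)^t\mathfrak R^\lambda_n$. Since $\delta\le\frac12$,

$$\log(2/\delta_t)\le(1+t/2)\log(2/\delta)\le(3/2)^t\log(2/\delta).$$

Thus each square root in the definition of $\varepsilon$ grows by a factor of at most $(3/2)^t$. Concavity and $\Gamma(0)=0$ give $\Gamma(cx)\le c\,\Gamma(x)$ for $c\ge1$, and (12) follows.

Now fix $t$ and $\lambda$. Let $\hat h$ be the surrogate minimizer, $\hat{\mathcal E}$ its validation loss, and $s=R_\lambda\sqrt{\log(2/\delta_t)/(2n_t)}$. By Hoeffding's inequality and a union bound, with probability at least $1-2\delta_t$ we have both $|\hat{\mathcal E}-\mathcal E_{\ell^\lambda}(\hat h)|\le s$ and the conclusion of Fact 2.3. We work on this event.

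If $\hat h$ is returned, then $\mathcal E_{\ell^\lambda}(\hat h)\le0$, so $\mathcal L(\hat h)\le\lambda$ by (4). This is soundness.

If $\mathcal L(h)\le\lambda-\omega_t$, then (4), (5) and (12) give

$$\hat{\mathcal E}+s\le\mathcal E_{\ell^\lambda}(h)+\varepsilon(n_t,\delta_t)\le(3/2)^t\big(\varepsilon(n,\delta)-\epsilon D(h)/3\big)\le0,$$

so $\hat h$ is returned. This is completeness. Lemma 5.1 applies with $c=2$, and (5) bounds the number of examples. ∎

## Appendix E. Proof of Theorem 5.3

We take $[\lambda_{\min},\lambda_{\max}]=[0,1]$. Note that $\ell^\lambda=(1-\lambda)\ell_\alpha-\lambda u$ takes values in $[-1,1]$.

**The procedure TEST$(\lambda,\omega,n,\delta)$.** Let $2\omega\le\lambda\le1-\omega$, and put

$$\sigma=4\lambda(1-\lambda)\le1,\qquad\theta=\omega/\sigma\le\tfrac12,\qquad\zeta=\frac\theta{16C_0}.$$

For integers $i\ge0$, let $v_i=2^{-i}$ and $\kappa_i=n\theta^2v_i/(256C_0^2)\le nv_i$. Consider the finitely many $i$ with $\kappa_i\ge d+\log(1/\delta)$. For each of them, run the algorithm of Theorem 4.2 with parameters $(\ell^\lambda,v_i,\kappa_i)$, on the same $5n$ examples, and call its output $g_i$. On $n$ further examples, compute

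$$\Pi_i=\prod_{j=1}^n\big(1-\zeta\,\ell^\lambda(g_i(x_j),y_j)\big).$$

Return any $g_i$ with $\Pi_i\ge e^{\kappa_i}$. If there is none, fail.

**Lemma E.1.** *TEST returns a classifier with $\mathcal L>\lambda$ with probability at most $\delta$. Moreover, let $h\in\mathcal H$ and $L=\mathcal L(h)$ satisfy $\lambda-2\omega\le L\le\lambda-\omega$ and*

$$n\ge2048\,C_0^2\,\frac{L(1-L)+\omega}{D(h)\,\omega^2}\Big(d\log\frac e{r(h)}+\log\frac1\delta\Big).\tag{13}$$

*Then TEST fails with probability at most $(C_0+1)\delta$.*

*Proof.* Condition on the classifiers $g_i$. If $\mathcal L(g_i)>\lambda$, then $\mathcal E_{\ell^\lambda}(g_i)\ge0$ by (4). The non-negative variable $\Pi_i$ then has mean at most one, so it reaches $e^{\kappa_i}$ with probability at most $e^{-\kappa_i}$. The values $\kappa_i$ in use form a geometric sequence whose smallest term is at least $1+\log(1/\delta)$. Hence $\sum_ie^{-\kappa_i}\le\delta\sum_{j\ge1}e^{-j}\le\delta$, which proves the first claim.

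For the second claim, write $D=D(h)$, $r=r(h)$ and $V=\sigma D\in(0,1]$. We have $L\le\lambda$ and $1-L\le1-\lambda+2\omega\le3(1-\lambda)$. Since $\mathcal E_{\ell_\alpha}(h)=LD$ and $\mathcal E_u(h)=(1-L)D$,

$$\begin{aligned}
\mathcal E_{\ell^\lambda}(h)&\le-\omega D=-\theta V,\\
\mathcal E_{|\ell^\lambda|}(h)&\le(1-\lambda)LD+\lambda(1-L)D\le V,\\
W(\ell^\lambda)&\le\lambda\,\mathbb E[\max\nolimits_{y'}u(y',y)]=\lambda(1-L)D/r\le V/r.
\end{aligned}$$

Choose $i$ with $V\le v_i<2V$. Since $\sigma\le4(L+2\omega)(1-L)\le8(L(1-L)+\omega)$, condition (13) gives

$$\kappa_i\ge\frac{n\omega^2D}{256C_0^2\,\sigma}\ge d\log\frac er+\log\frac1\delta.$$

Thus TEST uses the index $i$, and $W(\ell^\lambda)\le e^{\kappa_i/d}v_i$. By Theorem 4.2, with probability at least $1-C_0\delta$,

$$\mathcal E_{\ell^\lambda}(g_i)\le-\frac{\theta v_i}2+\frac{\theta v_i}{16}\le-\frac{\theta v_i}4,\qquad\mathcal E_{|\ell^\lambda|}(g_i)\le C_0v_i.$$

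Condition on such a $g_i$, and let $X=\ell^\lambda(g_i(x),y)$. We have $X^2\le|X|$, and $(1-s)^{-1}\le1+s+2s^2$ for $|s|\le\frac12$. Therefore

$$\mathbb E\Big[\frac1{1-\zeta X}\Big]\le1-\frac{\zeta\theta v_i}4+2\zeta^2C_0v_i=1-\frac{\theta^2v_i}{128C_0}\le e^{-2\kappa_i/n}.$$

So $\mathbb E[1/\Pi_i]\le e^{-2\kappa_i}$, and Markov's inequality gives $\Pr(\Pi_i<e^{\kappa_i})\le e^{-\kappa_i}\le\delta$. ∎

**Proof of Theorem 5.3.** Run Algorithm 1 with this TEST, with $n=\lfloor m/30\rfloor$, and with $\delta'=\delta/(2C_0+4)$ in place of $\delta$. Condition (6) implies $m\ge C/\epsilon$, so $T\le n$ when $C$ is large. The algorithm therefore uses at most $6(4n+T)\le m$ examples.

It remains to check (13) in each round. Write $L=\mathcal L(h)$ and $r=r(h)$. By (5),

$$\frac{L(1-L)+\omega_t}{\omega_t^2}\le9\Big(\frac23\Big)^t\,\frac{L(1-L)+\epsilon}{\epsilon^2}.$$

Also,

$$d\log\frac er+\log\frac{2^t}{\delta'}\le C(1+t)\Big(d\log\frac er+\log\frac1\delta\Big).$$

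Since $n_t\ge(3/4)^tn$ and $(1+t)(8/9)^t$ is bounded, (6) with a large enough constant implies (13) for every $t$. By Lemma E.1, Lemma 5.1 applies with $c=C_0+2$. The total failure probability is at most $2c\delta'=\delta$. ∎

## Appendix F. Proof of Theorem 6.1

Throughout, $c$ is sufficiently small in terms of $a$ and $b$. Let $w_+=1-U+aU\in[a,1]$, $w_-=bU$ and $\chi=w_+/w_-$. Every classifier $g$ has $D(g)\ge ap>0$ and

$$(\mathcal U(g)-U)D(g)=w_+\mathrm{TP}(g)-w_-\mathrm{FP}(g)-aUp.\tag{14}$$

We describe a distribution by giving each point $x$ its pair of masses $(P(x,+1),P(x,-1))$. The *value* of $x$ is $w_+P(x,+1)-w_-P(x,-1)$. The right side of (14) is the total value of the points on which $g$ is positive, minus $aUp$.

**The distributions.** Fix $\tau\in[k]^q$. Call the points $x_{i\tau_i}$ *good* and the other points $x_{ij}$ *bad*. Let $C_1=96/a^2$. We distinguish two cases, and in each we write $s=Z/q$.

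- *Case 1: $U(1-U)\ge2C_1\epsilon$.* Set $\eta=C_1\epsilon/(U(1-U))\le\frac12$ and $Z=aU(1-U)p/2$. Good points have masses $((1+\eta)s,\chi s)$, and bad points have masses $((1-\eta)s,\chi s)$.
- *Case 2: $U(1-U)<2C_1\epsilon$.* Here $1-U<2C_1c<\frac13$, so $k=2$. Set $\eta=\frac12$ and $Z=96\epsilon p/(ab)$. Good points have masses $(s,0)$, and bad points have masses $(0,s)$.

In both cases $Z\le aUp\le\frac14$. Give $x_+$ the masses $(t_+,0)$, where $t_+$ is chosen so that $x_+$ and the good points have total value $aUp$. Give $x_0$ the masses $(t_0,2\chi t_0)$, where $t_0$ is chosen so that the total positive mass is $p$. Put all remaining probability on $(x_-,-1)$. Call the result $P_\tau$.

We check that $P_\tau$ is a distribution. In Case 1, since $kZ\le(1-U)p$,

$$t_+=\frac{aUp}{w_+}-\eta Z\ge0,\qquad t_0=\frac{(1-U)p}{w_+}-\big(k-(k-1)\eta\big)Z\ge0.$$

In Case 2, $t_+=aUp/w_+-Z\ge0$ and $t_0=(1-U)p/w_+\ge0$. In both cases the probability outside $x_-$ is at most $p+3p/(bU)\le1$. The masses of $x_+$, $x_0$ and $x_-$ do not depend on $\tau$.

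Points on which $h_\tau$ is positive have non-negative value. Every other point $x$ has value at most $-\eta w_-P(x,-1)$. By (14), $h_\tau$ is therefore optimal among all classifiers, and $\mathcal U(h_\tau)=U$.

**A successful classifier reveals most of $\tau$.** By (14), the quantity $R(g)=(U-\mathcal U(g))D(g)$ is the sum of $|\text{value}|$ over the points where $g\ne h_\tau$. In particular, $\mathrm{FP}(g)\le\mathrm{FP}(h_\tau)+R(g)/(\eta bU)$. In both cases $b\,\mathrm{FP}(h_\tau)\le p/2$, so

$$D(g)\le p+b\,\mathrm{FP}(g)\le\frac{3p}2+\frac{R(g)}{\eta U}.$$

In both cases we also have $\epsilon\le\eta U/2$. If $\mathcal U(g)\ge U-\epsilon$, it follows that $R(g)\le\epsilon D(g)\le\frac32\epsilon p+\frac12R(g)$, and hence $R(g)\le3\epsilon p$.

The value of each $x_{ij}$ has magnitude $\eta w_+s$ in Case 1, and at least $abs/2$ in Case 2. Both are at least $48\epsilon p/q$. A successful $g$ thus disagrees with $h_\tau$ on at most $q/16$ of the points $x_{ij}$.

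Let $\hat\tau_i$ be the least $j$ with $g(x_{ij})=+1$, or $1$ if there is none. If an algorithm succeeds with $m$ examples, then under every $P_\tau$, with probability at least $1-\delta$, the vector $\hat\tau$ differs from $\tau$ in at most $q/16$ coordinates. Since $\delta\le\frac1{16}$, this has two consequences:

- (i) For uniformly random $\tau$, some coordinate $i$ has $\Pr(\hat\tau_i\ne\tau_i)\le\frac18$.
- (ii) The sample distinguishes $\tau=(1,\dots,1)$ from $\tau=(2,\dots,2)$ with both error probabilities at most $\delta$.

**Case 1.** If $\tau$ and $\tau'$ differ in $l$ coordinates, then

$$\mathrm{KL}(P_\tau\|P_{\tau'})=2l\eta s\log\frac{1+\eta}{1-\eta}\le6l\eta^2s.$$

By convexity, the mutual information between $\tau_i$ and the sample, given the other coordinates of $\tau$, is at most $6m\eta^2s$. By (i) and Fano's inequality, it is at least $\frac78\log k-H(\frac18)\ge\frac14\log k$, where $H$ is the binary entropy. By (ii) and the Bretagnolle–Huber inequality, $6m\eta^2Z\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta$. Together these give

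$$m\ge\frac{q\log k+\log(1/\delta)}{48\,\eta^2Z}=\frac{U(1-U)}{24aC_1^2\,p\,\epsilon^2}\Big(q\log k+\log\frac1\delta\Big).$$

The claim follows because $\epsilon\le U(1-U)$ in this case.

**Case 2.** With probability $(1-2s)^m\ge1-2sm$, the sample contains neither $x_{i1}$ nor $x_{i2}$. On that event $\tau_i$ remains uniform given the sample, so $\hat\tau_i$ is wrong with probability $\frac12$. By (i), $m\ge3/(8s)=3q/(8Z)$.

With probability $(1-2Z)^m\ge e^{-4Zm}$, the sample contains no point $x_{ij}$, and on that event its law does not depend on $\tau$. By (ii), $e^{-4Zm}\le2\delta$, so $m\ge\log(1/(2\delta))/(4Z)$.

Since $Z=96\epsilon p/(ab)$, $k=2$ and $U(1-U)+\epsilon\le(2C_1+1)\epsilon$, these two bounds give the claim. ∎
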